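# MATCHING THE BEST JUDGE RECALIBRATION EXACTLY, AT NEAR-MINIMAX LABEL COST FOR EACH REPAIR MENU

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After an output shift, an evaluator must decide what to deploy given a judge's old calibration map and $K$ fitted repairs. A recent certificate selects safely among them, but needs order $\epsilon^{-2}$ labels to come within $\epsilon$ of the best. We show that a gate allowed to average two registered maps can reach $\epsilon=0$. Its budget is finite, is known before any label is opened, and works for every target distribution, including those with ties. We then characterize the cost menu by menu. For binary Brier loss and arbitrary tolerances, label-free convex programs define a number $T$ such that the minimax budget lies between constant multiples of $T\log(1/\delta)$ and $T\log(K/\delta)$, up to explicit additive terms. The lower bound covers every adaptive audit and every deployable map, and each end of the range is attained by some menus. Zero tolerance is impossible for selection gates on any menu, and allocations fixed in advance can need exponentially more labels.

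## 1 INTRODUCTION

A calibration map turns an LLM judge's verdict into a probability. When the evaluated outputs change, one can fit several replacement maps and audit them on fresh labels. The deployed map should be no worse than the old one and competitive with all the replacements.

Anonymous (2026) gives a finite-sample audit for this task. If $\Delta_k$ is the gain of repair $k$ over reuse, its Theorem 2 and Corollary 1 guarantee

$$\Delta_{\rm dep}\ge\max\Big\{0,\ \max_k(\Delta_k-2r_k)\Big\}$$

and find the allocation that minimizes the largest radius $r_k$. With $B$ labels the radii are of order $B^{-1/2}$. A matching lower bound is proved for one repair.

Two questions remain. Is the shortfall $2r_k$ necessary? And how many labels does a given menu require when any audit is allowed?

The shortfall comes from selecting a single map. Two nearly tied maps are expensive to rank, but under Brier loss their average beats both, so the ranking is not needed. It suffices to resolve each risk difference to a fraction of the squared distance between the two maps. This geometry is familiar from model aggregation. We use it to derive an allocation program and prove that the program governs the label cost of each menu.

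Our contributions are:

1. We give a safe audit for any prescribed tolerances, including zero (Theorem 1). Up to constants it recovers the earlier guarantee. For squared loss its budget stays bounded as the tolerances vanish (Corollary 1).
2. For binary Brier loss we bound the minimax budget of each menu from both sides, with universal constants (Theorem 2).
3. We show that selection cannot reach zero tolerance, that fixed allocations can be exponentially worse, and that the remaining $\log K$ factor is needed for some menus and not for others (Propositions 1–3).

## 2 RELATED WORK

**Certified repair and model updates.** Anonymous (2026) is our starting point; we use its setting and its disagreement-based range widths. Afrin & Shihab (2026) also audit judge recalibration with simultaneous lower bounds. Dey et al. (2026) certify repairs by betting, with cost inversely proportional to the gain under a Bernstein condition. Balachandran (2026) proves bounds quadratic in $1/\epsilon$ for certifying a two-model update. These procedures certify a given candidate, whereas we certify one map against the entire menu.

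**Model aggregation.** For passive data, the rate $\log(K)/B$ is classical (Tsybakov, 2003; Audibert, 2007; Lecué & Mendelson, 2009), as is the slower rate of selection (Lee et al., 1998). We do not claim these rates as new. Midpoints are used by Mendelson (2019), and Saad & Blanchard (2021) pair a surviving candidate with the farthest survivor. Our analysis of the gate borrows that device.

**Active learning.** The closest active method is the midpoint algorithm of Puchkin & Zhivotovskiy (2021) for classification with abstention, whose bounds use the disagreement coefficient. Zhu & Nowak (2022) obtain a cost independent of $\epsilon$ with abstention and a well-specified regression class. We allow arbitrary targets and prove a lower bound for the particular menu. Comparing learning cost with a class-specific benchmark up to $\log K$ follows Hegedüs (1995) and Price & Zhou (2023).

**Adaptive allocation.** Phased designs for pure exploration have costs governed by the unknown gaps (Chen et al., 2017; Fiez et al., 2019; Katz-Samuels et al., 2021). They can be cheap on favorable targets, but they select a candidate, so Proposition 1 applies to their worst case. Our sampling rule uses multiplicative-weights self-play (Freund & Schapire, 1999; Dudík et al., 2015). Our intervals apply the influence function of Catoni (2012) to importance-weighted data, following Camilleri et al. (2021).

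## 3 METHOD

### 3.1 Setting and guarantee

There are $m$ states with known masses $q_c>0$. The source map $f_0$ and the repairs $f_1,\dots,f_K$ are frozen before the audit. A query to state $c$ returns an independent label from the target conditional law. A finite window is covered by sampling within states with replacement. Write $L(f)=\mathbb E\,\ell(Y,f(C))$ and

$$D_{c,jk}(y)=\ell(y,f_j(c))-\ell(y,f_k(c)),\qquad w_{c,jk}=\sup_yD_{c,jk}(y)-\inf_yD_{c,jk}(y)<\infty .$$

Predictions lie in a convex set, on which we assume a pseudometric $\varrho$ satisfying

$$\ell\Big(y,\frac{a+b}2\Big)\le\frac{\ell(y,a)+\ell(y,b)}2-\frac{\varrho(a,b)^2}4.\tag{1}$$

Euclidean distance gives equality for squared loss and for binary or multiclass Brier loss. Clipped binary log loss admits $\varrho=|a-b|/\sqrt2$, and every convex loss admits $\varrho=0$.

The evaluator registers tolerances $\epsilon_0,\dots,\epsilon_K\ge0$. A deployed map $g$ *succeeds* if

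$$L(g)\le L(f_k)+\epsilon_k\qquad\text{for all }k=0,\dots,K.\tag{2}$$

When $\epsilon_0=0$, this says $\Delta_{\rm dep}\ge\max\{0,\max_k(\Delta_k-\epsilon_k)\}$. An audit is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ for every target. Let $B^*$ be the smallest budget of a $\delta$-correct audit, allowing adaptive queries, randomization and arbitrary $g$.

Define the squared distances and margins

$$d_{jk}=\sum_cq_c\,\varrho(f_j(c),f_k(c))^2,\qquad M_{jk}=d_{jk}+\epsilon_j+\epsilon_k .$$

We assume $M_{jk}>0$ for $j\ne k$. For squared loss we ensure this by merging duplicate maps and keeping their smallest tolerance, so that $d_{\min}=\min_{j\ne k}d_{jk}>0$. Throughout, $K\ge1$, $0/0=0$, and $a/0=\infty$ for $a>0$.

### 3.2 Certified averaging

For an allocation $x\in\mathbb R_+^m$ with total $|x|=\sum_cx_c$, put

$$\sigma_{jk}(x)^2=\sum_c\frac{q_c^2w_{c,jk}^2}{4x_c},\qquad
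\overline T=\max_j\ \min\big\{|x|:\ \sigma_{jk}(x)\le M_{jk}\ \text{ for all }k\big\}.\tag{3}$$

Each inner problem is a convex allocation program of the type solved by Anonymous (2026), whose objective $H_k$ equals $4\sigma_{0k}^2$. There are two changes. The permitted error now includes $d_{jk}$, and each reference map $j$ gets its own allocation.

**Theorem 1 (Safe averaging at any tolerance).** *Let $\delta\in(0,1)$. Algorithm 1 uses at most*

$$36000\,\max\{1,\overline T\}\,\log\frac{(K+1)^2}{\delta}$$

*labels, deploys a registered map or the average of two, and is $\delta$-correct.*

*Proof sketch.* Call a candidate near if its gap to the best candidate is at most one eighth of their margin. Self-play ensures that at least half of the sampled reference maps are near. The mixture of their allocations then resolves each comparison with the best to within a fraction of its gap or of the largest near margin. Averaging the best with the farthest near candidate gains enough to pay for this error. The best candidate never has to be identified. Appendix A.1 gives the proof.

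**Corollary 1 (Comparison with radius-based selection).**

*(a) Let $r_k=\{\log(2K/\delta)H_k(n)/2\}^{1/2}$ be the radii of any allocation $n$ of $B$ labels. For $\epsilon_0=0$ and $\epsilon_k=2r_k$, Theorem 1 uses $O(B+\log(2K/\delta))$ labels.*

*(b) For squared loss on $[0,1]$, $\epsilon_0=0$ and $\epsilon_1=\dots=\epsilon_K=\epsilon\ge0$,*

$$\overline T\le\min\Big\{\frac1{4\epsilon},\frac1{d_{\min}}\Big\}.$$

*If $K=1$ and $\Gamma=\sum_cq_c|f_1(c)-f_0(c)|$, then $\overline T=\Gamma^2/(d_{01}+\epsilon)^2$.*

Thus the earlier guarantee is recovered up to constants, and the single-repair cost $\Gamma^2/\epsilon^2$ becomes $\Gamma^2/(d_{01}+\epsilon)^2$. At $\epsilon=0$, a finite budget certifies $\Delta_{\rm dep}\ge\max\{0,\max_k\Delta_k\}$ with no assumption on the gaps.

### 3.3 Minimax cost of a repair menu

We now take binary labels and Brier loss. Range widths charge every state the variance $1/4$. The sharp program instead charges the variance predicted by the reference map. Let $v(t)=t(1-t)$ and define

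$$V_{jk}(x)=\sum_c\frac{4q_c^2\{f_k(c)-f_j(c)\}^2\,v(f_j(c))}{x_c},\qquad
T=\max_j\ \min\big\{|x|:\ V_{jk}(x)\le M_{jk}^2\ \text{ for all }k\big\}.\tag{4}$$

Like $\overline T$, this number is computed without labels.

**Theorem 2 (Minimax label cost of each menu).** *There is a universal constant $C_0$ with the following property. For every menu with $\gamma=\min_{k,c}v(f_k(c))>0$, all tolerances $\epsilon_k\ge0$, and every $\delta\in(0,1/4)$,*

$$\frac14\Big(T-\frac{4\min\{m,K\}}\gamma\Big)\log\frac1{4\delta}\ \le\ B^*\ \le\ C_0\Big(T\log\frac{2K}\delta+\frac m\gamma\log\frac{2Km}\delta\Big).$$

*The lower bound already holds for the expected number of labels at a target where one registered map equals the true conditional mean.*

*Proof sketch.* For the lower bound, perturb a registered map in two opposite directions. No output can succeed at both targets once the perturbation moves a comparison by more than its margin. For the upper bound, the true variance may far exceed $v(f_j(c))$. A pilot sample finds such states, and clipping the maps there lowers their risk enough to pay for the extra noise. Appendices A.3 and A.4 give the proofs.

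In particular, if $T\ge8(m/\gamma)\log(em)$, then

$$\tfrac18\,T\log\frac1{4\delta}\ \le\ B^*\ \le\ 2C_0\,T\log\frac{2K}\delta .$$

If also $\delta\le1/(8K)$, then $B^*=\Theta(T\log(1/\delta))$ with universal constants. In this regime, protection against an arbitrary shift costs at most a constant factor more than any correct audit must spend when the hardest registered map is exactly right.

Since $T\le\overline T\le T/(4\gamma)$, Theorem 1 removes the dependence on $m$ for menus bounded away from 0 and 1. For such menus the same conclusions hold once $T\ge8\min\{m,K\}/\gamma$, with constants depending on $\gamma$.

### 3.4 Localize–certify–deploy protocol

Write $R_k=L(f_k)+\epsilon_k$, and let $o_{c,jk}$ be the midpoint of the range of $D_{c,jk}$. A *draw from $p$* samples a state $C\sim p$, queries its label $Y$, and forms

$$X_{jk}=\frac{q_C}{p_C}\{D_{C,jk}(Y)-o_{C,jk}\},\qquad b_{jk}=\epsilon_j-\epsilon_k+\sum_cq_co_{c,jk}.$$

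Whenever $\sigma_{jk}(p)<\infty$,

$$b_{jk}+\mathbb EX_{jk}=R_j-R_k,\qquad \mathbb EX_{jk}^2\le\sigma_{jk}(p)^2.\tag{5}$$

**Algorithm 1: certified averaging.** Set $\tau=\max\{1,\overline T\}$, $\Lambda=\log\{(K+1)^2/\delta\}$, $\lambda=1/(128\tau)$, $n=\lceil10240\,\tau\Lambda\rceil$ and $n'=\lceil25600\,\tau\Lambda\rceil$. Let

$$F(z)=1+\frac z{1+|z|},\qquad \chi(z)=\operatorname{sign}(z)\log\Big(1+|z|+\frac{z^2}2\Big).$$

1. **Design.** For each $j$, normalize a solution of the inner problem in (3) to a probability vector $p^j$. If the solution is zero, use any probability vector. Then $\sigma_{jk}(p^j)\le\sqrt\tau\,M_{jk}$ for all $k$.

2. **Localize.** Start with weights $W_0(k)=1$. In round $s=1,\dots,n$, sample $J_s$ with probabilities proportional to $W_{s-1}$ and take one draw from $p^{J_s}$. Update
$$W_s(k)=W_{s-1}(k)F(z_{s,k}),\qquad z_{s,k}=\lambda\,\frac{b_{J_sk}+X_{J_sk}}{M_{J_sk}},\qquad z_{s,J_s}=0 .$$

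3. **Certify.** Take $n'$ fresh draws from $\bar p=n^{-1}\sum_sp^{J_s}$. With $r_{jk}=\sigma_{jk}(\bar p)\sqrt{2\Lambda/n'}$ and $\theta_{jk}=\sqrt{2\Lambda/n'}/\sigma_{jk}(\bar p)$, compute
$$U_{jk}=b_{jk}+\frac1{n'\theta_{jk}}\sum_{s=1}^{n'}\chi\big(\theta_{jk}X^{(s)}_{jk}\big)+r_{jk}.$$
If $\sigma_{jk}(\bar p)=0$, set $U_{jk}=b_{jk}$.

4. **Deploy.** Deploy $(f_j+f_l)/2$ for the first pair $(j,l)$, possibly with $j=l$, such that
$$2\max_kU_{jk}+U_{lj}\le M_{jl}/2.\tag{6}$$
If no pair passes, reuse $f_0$.

Test (6) is valid for any sample sizes. The stated sizes ensure that some pair passes it.

## 4 EXAMPLES AND DISCUSSION

In this section the loss is binary Brier and $\delta<1/4$. The proofs are in Appendix A.5.

### 4.1 Can a selection gate do as well?

**Proposition 1 (Selection is costly on every menu).** *Suppose all tolerances are at most $\epsilon$, where $0<\epsilon\le d_{\min}/8$. A $\delta$-correct audit that always deploys a registered map needs a budget of at least*

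$$\frac{3d_{\min}^2}{128\,\epsilon^2}\log\frac1{4\delta}.$$

*At zero tolerance no finite budget suffices.*

So for each fixed menu, the advantage of Theorem 1 over all selection gates, adaptive or not, is unbounded as $\epsilon\to0$.

### 4.2 When does adaptive allocation matter?

**Proposition 2 (Exponential separation).** *Take $K$ equal-mass states and zero tolerances. Let $f_k(c)=3/4$ for $c\le k$ and $f_k(c)=1/4$ otherwise. Algorithm 1 uses $O(\log(2K)\log(2K/\delta))$ labels. A $\delta$-correct audit whose queries do not depend on observed labels needs at least $(1-2\delta)K$, whatever map it deploys.*

For large $K$, the adaptive audit therefore matches the best repair at every target while leaving almost all states unlabeled.

### 4.3 Is the logarithmic gap necessary?

**Proposition 3 (Both ends are attained).** *For each $K$ and zero tolerances, there are two families of menus, each with $m/\gamma$ bounded and $T\to\infty$. In the first, $B^*\ge\frac T4\log\frac{K+1}4$. In the second, $B^*=O(T\log(1/\delta))$ with a universal constant.*

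Hence neither leading term of Theorem 2 can be improved by more than a constant as a function of $T$, $K$ and $\delta$.

**Scope.** The constants are large and have not been optimized, so we claim no advantage at budgets of a few hundred labels. The lower bounds assume independent conditional labels and do not apply to a census of a small window. Theorem 2 does not determine $B^*$ when its additive terms dominate. All guarantees concern the registered states and masses.

## 5 CONCLUSION

Under Brier loss, safe recalibration can match the best registered repair exactly with a budget known in advance, provided the gate may average two maps. Program (4) gives the minimax cost of each menu up to a $\log K$ factor and explicit additive terms. It remains open to determine which menus pay the logarithm, and to give a sharp formula for maps that take the values 0 or 1.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

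## A PROOFS

### A.1 Proof of Theorem 1

We prove a slightly more general statement, which Theorem 2 also needs. A *noise profile* consists of known offsets $o_{c,jk}=-o_{c,kj}$ and, for each $c$, a known pseudometric $h_{c,jk}$ on the candidates, such that

$$\mathbb E\big[\{D_{c,jk}(Y)-o_{c,jk}\}^2\mid C=c\big]\le h_{c,jk}^2 .$$

Given a profile, set $\sigma_{jk}(x)^2=\sum_cq_c^2h_{c,jk}^2/x_c$. Then (5) holds, and $\sigma_{jk}(x)$ satisfies the triangle inequality in its indices by Minkowski's inequality. Range midpoints with $h=w/2$ form a profile for every target and give (3).

**Lemma 1.** *Suppose the noise profile is valid, $\tau\ge1$, and probability vectors $p^j$ satisfy $\sigma_{jk}(p^j)\le\sqrt\tau M_{jk}$ for all $j,k$. Then Steps 2–4 of Algorithm 1 succeed with probability at least $1-\delta$.*

Theorem 1 follows, because $n+n'\le35840\,\tau\Lambda+2\le36000\,\tau\Lambda$.

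*Proof.* Let $i$ minimize $R_k$ and put $G_k=R_k-R_i\ge0$. Call $k$ *near* if $G_k\le M_{ik}/8$, and *far* otherwise. The index $i$ is near. Let $l_\star$ maximize $M_{il}$ over near indices $l$, and put $M_\star=M_{il_\star}$. By the triangle inequality, every $\sigma_{kl}(p^j)$ is finite.

**Step 1: at least half of the $J_s$ are near.** The function $F$ is positive and increasing, and $F(z)+F(-z)=2$. Its derivative $(1+|z|)^{-2}$ is 2-Lipschitz. The reciprocal $1/F$ equals $1-z$ for $z\le0$ and $(1+z)/(1+2z)$ for $z\ge0$, so its derivative is 4-Lipschitz. Taylor's inequality gives, for a square-integrable $Z$ and real $z$,

$$\mathbb EF(Z)\le F(\mathbb EZ)+\operatorname{Var}Z,\qquad
\mathbb E\frac1{F(Z)}\le\frac1{F(\mathbb EZ)}+2\operatorname{Var}Z,\qquad
\frac1{F(z)}\le1-z+2z^2.\tag{7}$$

Condition on the past and on $J_s=j$. By (5), $z_{s,k}$ has variance at most $\lambda^2\tau$ and mean $\alpha_{jk}=\lambda(R_j-R_k)/M_{jk}$. These means are antisymmetric in $j,k$.

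Let $\Phi_s=\sum_kW_s(k)$ and $\pi=W_{s-1}/\Phi_{s-1}$. Antisymmetry and (7) yield

$$\mathbb E\Big[\frac{\Phi_s}{\Phi_{s-1}}\,\Big|\,\text{past}\Big]\le\sum_{j,k}\pi_j\pi_kF(\alpha_{jk})+\lambda^2\tau=1+\lambda^2\tau .$$

By Markov's inequality, except with probability $e^{-\Lambda}$,

$$\log\Phi_n\le\log(K+1)+n\lambda^2\tau+\Lambda.\tag{8}$$

Let $I_s$ indicate that $J_s$ is far, and let $N=\sum_sI_s$. Then $\alpha_{J_si}\ge\lambda I_s/8$. Since $1/F$ is decreasing, (7) gives

$$\mathbb E\Big[\frac1{F(z_{s,i})}\,\Big|\,\text{past},J_s\Big]\le1-\frac{\lambda I_s}8+\frac{\lambda^2}{32}+2\lambda^2\tau\le\exp\Big(-\frac{\lambda I_s}8+3\lambda^2\tau\Big).$$

Thus $W_n(i)^{-1}\exp(\lambda N/8-3n\lambda^2\tau)$ has mean at most one. Except with probability $e^{-\Lambda}$,

$$\log W_n(i)\ge\lambda N/8-3n\lambda^2\tau-\Lambda.\tag{9}$$

Combining (8) and (9) with $W_n(i)\le\Phi_n$ and $\log(K+1)\le\Lambda/2$ gives

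$$\frac Nn\le32\lambda\tau+\frac{20\Lambda}{\lambda n}\le\frac14+\frac14 .$$

**Step 2: the intervals are valid.** For every real $z$ we have $e^{\pm\chi(z)}\le1\pm z+z^2/2$. This follows from the definition of $\chi$ and from $(1+z+z^2/2)(1-z+z^2/2)\ge1$.

Condition on $\bar p$, fix a pair with $\sigma_{jk}(\bar p)>0$, and suppress its indices. By (5),

$$\mathbb E\exp\Big\{\pm\sum_s\chi(\theta X^{(s)})\Big\}\le\exp\{\pm n'\theta\,\mathbb EX+n'\theta^2\sigma^2/2\}.$$

Hence, except with probability $2e^{-\Lambda}$, the quantity $(n'\theta)^{-1}\sum_s\chi(\theta X^{(s)})$ is within $\theta\sigma^2/2+\Lambda/(n'\theta)=r$ of $\mathbb EX$. Reversing the pair only changes the sign of this estimate, and pairs with $\sigma=0$ have no error. So, except with probability $K(K+1)e^{-\Lambda}$,

$$R_j-R_k\le U_{jk}\le R_j-R_k+2r_{jk}\qquad\text{for all }j,k.\tag{10}$$

The three failure probabilities sum to $(K^2+K+2)e^{-\Lambda}\le\delta$. Assume (8)–(10) from now on.

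**Step 3: every passing pair succeeds.** By (1), the map $g=(f_j+f_l)/2$ satisfies $L(g)\le(R_j+R_l)/2-M_{jl}/4$. If $(j,l)$ passes (6), then for every $k$,

$$L(g)-R_k\le(R_j-R_k)+\tfrac12(R_l-R_j)-\tfrac14M_{jl}\le U_{jk}+\tfrac12U_{lj}-\tfrac14M_{jl}\le0 .$$

**Step 4: the pair $(i,l_\star)$ passes.** Since $\sqrt{d_{jk}}$ is a pseudometric, $M_{jk}\le2M_{ji}+2M_{ik}$. For near $j$ it follows that

$$\sigma_{ik}(p^j)\le\sqrt\tau\,(M_{ji}+M_{jk})\le\sqrt\tau\,(3M_\star+2M_{ik}).$$

Let $p'$ be the average of $p^{J_s}$ over the near rounds. The same bound holds at $p'$, because $\sigma_{ik}^2$ is convex. Step 1 gives $\bar p\ge p'/2$ coordinatewise, so

$$r_{ik}\le\sqrt{2\tau}\,\sqrt{2\Lambda/n'}\,(3M_\star+2M_{ik})\le\frac{3M_\star+2M_{ik}}{80}.$$

If $k$ is near, then $M_{ik}\le M_\star$, and (10) gives $U_{ik}\le2r_{ik}\le M_\star/8$. If $k$ is far, then $M_{ik}<8G_k$, and

$$U_{ik}\le-G_k+\frac{3M_\star+16G_k}{40}\le\frac{M_\star}8 .$$

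Finally, $U_{l_\star i}\le G_{l_\star}+2r_{il_\star}\le M_\star/4$. Therefore $2\max_kU_{ik}+U_{l_\star i}\le M_\star/2$, which is (6). □

### A.2 Proof of Corollary 1

For (a), take $x=n/\{8\log(2K/\delta)\}$, where $n$ is the given allocation. Then $\sigma_{0k}(x)=2r_k=\epsilon_k$. The triangle inequality gives $\sigma_{jk}(x)\le\epsilon_j+\epsilon_k\le M_{jk}$, so $\overline T\le B/\{8\log(2K/\delta)\}$. Also $\Lambda\le2\log(2K/\delta)$, and the claim follows.

For (b), we have $w_{c,jk}=2|f_j(c)-f_k(c)|$, so $\sigma_{jk}(tq)^2=d_{jk}/t$. Since $M_{jk}\ge d_{jk}+\epsilon$ for $j\ne k$,

$$\overline T\le\max_{j\ne k}\frac{d_{jk}}{(d_{jk}+\epsilon)^2}\le\min\Big\{\frac1{4\epsilon},\frac1{d_{\min}}\Big\}.$$

For $K=1$, Cauchy–Schwarz gives $\sigma_{01}(x)^2\ge\Gamma^2/|x|$, with equality when $x_c\propto q_c|f_1(c)-f_0(c)|$. □

### A.3 Proof of the upper bound in Theorem 2

Write $\eta_c=P(Y=1\mid C=c)$ and $\|f\|^2=\sum_cq_cf(c)^2$. Then $L(f)$ equals $\|f-\eta\|^2$ plus a term that does not depend on $f$.

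**Pilot.** Query each state $n_0=\lceil\gamma^{-1}\log(8m/\delta)\rceil$ times. A count $S\sim\mathrm{Bin}(n_0,\pi)$ satisfies $\mathbb Ee^S\le e^{2n_0\pi}$ and $\mathbb Ee^{-S}\le e^{-n_0\pi/2}$. Apply Markov's inequality to both label values in every state. With probability at least $1-\delta/2$, every label probability $\pi$ and its observed frequency $\widehat\pi$ satisfy

$$\widehat\pi\le2\pi+\gamma,\qquad \pi\le2\widehat\pi+2\gamma.\tag{11}$$

Let $y_c$ be a majority label in state $c$, and let $\widehat e_c\le1/2$ be the frequency of the other label. Set $t_c=(\widehat e_c-\gamma)_+/2\le1/4$ and $s_c^2=4(t_c+\gamma)$. On the event (11),

$$\eta_c\in[t_c,1-t_c],\qquad \mathbb E\{(Y-y_c)^2\mid C=c\}\le2\widehat e_c+2\gamma\le s_c^2.\tag{12}$$

**Clipping.** Let $\tilde f_k(c)$ be the projection of $f_k(c)$ onto $[t_c,1-t_c]$, and put $\zeta_k=\|f_k-\tilde f_k\|^2$. Give the clipped maps the tolerances $\tilde\epsilon_k=\epsilon_k+\zeta_k$.

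By (12) and the projection inequality, $L(\tilde f_k)+\zeta_k\le L(f_k)$. Success for the clipped menu therefore implies (2). The clipped margins satisfy

$$\tilde M_{jk}=\tilde d_{jk}+\zeta_j+\zeta_k+\epsilon_j+\epsilon_k\ge M_{jk}/3,$$

because $d_{jk}\le3(\zeta_j+\tilde d_{jk}+\zeta_k)$.

A Brier loss difference is affine in $Y$. So, by (12), the offsets $\tilde D_{c,jk}(y_c)$ and the scales $h_{c,jk}=2s_c|\tilde f_j(c)-\tilde f_k(c)|$ form a valid noise profile for the clipped menu.

**Allocation.** Fix $j$, let $x$ solve the inner problem of (4), and put $x'_c=360x_c+24/\gamma$. Fix $k$ and write $\tilde a=\tilde f_k-\tilde f_j$. We show that

$$\sum_c\frac{4q_c^2\tilde a_c^2s_c^2}{x'_c}\le\tilde M_{jk}^2.\tag{13}$$

Split the states using $A=\{c:\min(f_j(c),1-f_j(c))<t_c/2\}$.

Outside $A$ we have $v(f_j(c))\ge t_c/4$, so $s_c^2\le20\,v(f_j(c))$. Projection also gives $|\tilde a_c|\le|f_k(c)-f_j(c)|$. These states contribute at most

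$$V_{jk}(x)/18\le M_{jk}^2/18\le\tilde M_{jk}^2/2 .$$

Inside $A$ we have $\gamma<t_c/2<|f_j(c)-\tilde f_j(c)|$. Hence $\gamma s_c^2\le3t_c^2\le12\{f_j(c)-\tilde f_j(c)\}^2$. Using $x'_c\ge24/\gamma$, these states contribute at most

$$2\sum_cq_c^2\tilde a_c^2\{f_j(c)-\tilde f_j(c)\}^2\le2\tilde d_{jk}\zeta_j\le\frac{(\tilde d_{jk}+\zeta_j)^2}2\le\frac{\tilde M_{jk}^2}2 .$$

This proves (13) for every pilot outcome.

Apply Lemma 1 to the clipped menu at level $\delta/2$, with $p^j=x'/|x'|$, $\tau=360T+24m/\gamma$, and fresh labels. The resulting audit is $\delta$-correct. Its budget is at most

$$mn_0+36000\,\tau\log\frac{2(K+1)^2}\delta,$$

which has the stated order. □

### A.4 Proof of the lower bound in Theorem 2

We use the standard change-of-measure argument for adaptive sampling (Kaufmann et al., 2016). Let $\mathrm{kl}$ denote Bernoulli relative entropy. It is bounded by the $\chi^2$ divergence: $\mathrm{kl}(a,b)\le(a-b)^2/v(b)$.

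**Lemma 2.** *Suppose that no output available to a $\delta$-correct audit succeeds at both targets $\eta^+$ and $\eta^-$. Let $n_c$ be the audit's expected number of queries to $c$ under a third target $\eta$. Then*

$$\max_\pm\sum_cn_c\,\mathrm{kl}(\eta_c,\eta_c^\pm)>\frac12\log\frac1{4\delta}.$$

*Proof.* The two success events are disjoint, so one of them has probability at most $1/2$ under $\eta$. It has probability at least $1-\delta$ under its own target. By the chain rule, the corresponding sum is the relative entropy between the two transcript laws. Data processing bounds it below by $\mathrm{kl}(1/2,1-\delta)=\frac12\log\frac1{4\delta(1-\delta)}$. □

Let $j$ attain the maximum in (4). Let $n_c$ be the expected query counts of a $\delta$-correct audit at $\eta=f_j$. Put $v_c=v(f_j(c))$ and $\kappa=\frac14\log\frac1{4\delta}$, and define

$$Q=\{z:\ |z_c|\le\sqrt\gamma/2\ \text{ for all }c\},\qquad E=\Big\{z:\ \sum_cn_cz_c^2\le\kappa\Big\}.$$

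For $k\ne j$, let $\beta_{k,c}=2q_c\{f_k(c)-f_j(c)\}\sqrt{v_c}$, so that $V_{jk}(x)=\sum_c\beta_{k,c}^2/x_c$.

**Opposite perturbations.** We claim that

$$\beta_k\cdot z\le M_{jk}\qquad\text{for all }z\in Q\cap E.\tag{14}$$

Put $u_c=\sqrt{v_c}\,z_c$ and $\eta^\pm=f_j\pm u$. Since $|u_c|\le v_c/2$, both are valid targets. Because $v$ is 1-Lipschitz on $[0,1]$, we also have $v(\eta_c^\pm)\ge v_c/2$. Therefore

$$\sum_cn_c\,\mathrm{kl}(f_j(c),\eta_c^\pm)\le2\sum_cn_cz_c^2\le\frac12\log\frac1{4\delta}.$$

By Lemma 2, some map $g$ succeeds at both targets. In particular,

$$\|g-f_j-u\|^2\le\|f_k-f_j-u\|^2+\epsilon_k,\qquad \|g-f_j+u\|^2\le\|u\|^2+\epsilon_j .$$

Adding and expanding gives $0\le2\|g-f_j\|^2\le M_{jk}-\beta_k\cdot z$, which proves (14).

**A feasible allocation.** If two convex sets share an interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Both $Q$ and $E$ contain zero in their interior. So (14) yields a decomposition $\beta_k=\beta_k'+\beta_k''$ with

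$$\Big(\kappa\sum_c\frac{(\beta'_{k,c})^2}{n_c}\Big)^{1/2}+\frac{\sqrt\gamma}2\|\beta_k''\|_1\le M_{jk},\tag{15}$$

where $\|\cdot\|_1$ is the unweighted $\ell_1$ norm.

If $m\le K$, set $y_c=4/\gamma$. Otherwise set $y_c=(4/\gamma)\sum_{k\ne j}|\beta''_{k,c}|/\|\beta''_k\|_1$. In both cases,

$$|y|\le\frac{4\min\{m,K\}}\gamma,\qquad \sum_c\frac{(\beta''_{k,c})^2}{y_c}\le\frac\gamma4\|\beta_k''\|_1^2\quad\text{for all }k\ne j.$$

Let $x_c=n_c/\kappa+y_c$. The inequality $(a+b)^2/(s+t)\le a^2/s+b^2/t$ and (15) give

$$V_{jk}(x)\le\kappa\sum_c\frac{(\beta'_{k,c})^2}{n_c}+\frac\gamma4\|\beta_k''\|_1^2\le M_{jk}^2 .$$

Thus $x$ is feasible for reference $j$ in (4), and $T\le\kappa^{-1}\sum_cn_c+4\min\{m,K\}/\gamma$. Rearranging gives the claimed bound on $\sum_cn_c$, and hence on the budget. □

### A.5 Proofs of Propositions 1–3

*Proof of Proposition 1.* Let $f_j,f_k$ be a closest pair. Put $d=d_{\min}$, $a=f_k-f_j$, $\eta=(f_j+f_k)/2$, $t=2\epsilon/d\le1/4$ and $\eta^\pm=\eta\pm ta$.

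Suppose a registered map $f_l$ succeeds at both targets. Compare it with $f_k$ at $\eta^+$ and with $f_j$ at $\eta^-$, and add:

$$2\|f_l-\eta\|^2+2t^2d\le2(1/2-t)^2d+2\epsilon .$$

This gives $\|f_l-\eta\|^2\le d/4-\epsilon$. But the parallelogram identity gives $\|f_l-\eta\|^2=(d_{lj}+d_{lk})/2-d/4\ge d/4$. So no registered map succeeds at both.

Each $\eta^\pm$ mixes $f_j$ and $f_k$ with weights $1/2\pm t$, so $v(\eta_c^\pm)\ge(1/4-t^2)a_c^2\ge3a_c^2/16$. Hence $\mathrm{kl}(\eta_c,\eta_c^\pm)\le16t^2/3=64\epsilon^2/(3d^2)$ in every state. Lemma 2 gives the bound, and letting $\epsilon\to0$ gives the last claim. □

*Proof of Proposition 2.* For reference $j$, allocate $4/(2t-1)$ to the $t$-th state on either side of the step of $f_j$. If $|j-k|=r$, then

$$\sigma_{jk}(x)^2=\frac1{4K^2}\sum_{t=1}^r\frac{2t-1}4=\Big(\frac r{4K}\Big)^2=d_{jk}^2 .$$

Thus $\overline T\le8(1+\log K)$, and Theorem 1 gives the upper bound.

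At the target $\eta=f_k$, the only successful output is $f_k$. The targets $f_{c-1}$ and $f_c$ differ only in state $c$. The total variation distance between their transcript laws is at least $1-2\delta$, and at most the probability that $c$ is queried. For a label-independent audit this probability does not depend on the target. Summing over $c$ gives the lower bound. □

*Proof of Proposition 3.* For the first family, take equal masses on $m\ge K+1$ states, with $m$ a power of two. Let $\xi_0,\dots,\xi_K$ be distinct rows of a Hadamard matrix, and put $f_k=1/2+\alpha\xi_k$ with $0<\alpha\le1/4$.

Then $d_{jk}=2\alpha^2$ for $j\ne k$, so $T\le1/(2\alpha^2)$ by Corollary 1(b). Cauchy–Schwarz applied to one constraint of (4) gives $T\ge(1/4-\alpha^2)/\alpha^2$, which diverges as $\alpha\to0$.

Let the target be $f_k$ with $k$ uniform. A successful output identifies $k$. Each label has relative entropy at most $4\alpha^2$ from a fair coin, so the mutual information between $k$ and the transcript is at most $4\alpha^2B$. Fano's inequality gives $4\alpha^2B\ge\frac12\log(K+1)-\log2$. Hence $B\ge\frac T4\log\frac{K+1}4$.

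For the second family, take one state and $K+1$ values in $[1/4,3/4]$ with consecutive spacing $\alpha$. Then $T\ge3/(4\alpha^2)$. By Hoeffding's inequality, $\lceil8\alpha^{-2}\log(2/\delta)\rceil$ labels give an interval $[a,b]$ of length $\alpha/2$ that contains $\eta$ with probability at least $1-\delta$. On that event there are three cases.

- If the interval contains a registered value, that value is a nearest one to $\eta$. Deploy it.
- If the interval lies beyond all registered values, deploy the extreme value on that side.
- Otherwise it lies between consecutive values $f_-<f_+$. Deploy $g=\max\{f_-,\,2b-f_+\}$. Since $2(b-a)=f_+-f_-$, we have $f_-\le g\le2\eta-f_-$ and $2\eta-f_+\le g\le f_+$. So $g$ is at least as close to $\eta$ as both $f_-$ and $f_+$.

In each case the audit succeeds, and it uses $O(T\log(1/\delta))$ labels. □
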